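# AN ELEMENTARY EXISTENCE PROOF FOR THE TWO ISLANDS SPOT MARKET WITH TRANSMISSION LOSSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aussel, Correa and Marechal proved that an electricity spot market on two islands joined by a lossy link has an equilibrium. In their setting producers bid only the linear cost coefficient, and each island has one producer with linear cost, who is dispatched at every bid profile and bids between his cost and three times his cost. We give a short self-contained proof of this theorem. The dispatch is found by minimizing quadratics in one variable, and the equilibrium by solving one scalar equation. No multipliers are used, and the only fixed point principle needed is the intermediate value theorem.

*Mathematics Subject Classification.* Primary: 91A10; Secondary: 91B26.
*Key words and phrases.* Electricity market, thermal losses, multi-leader-follower game, best response.

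## 1. Introduction.

In a centralized spot market, producers announce their costs to an Independent System Operator (ISO), who then meets the demand as cheaply as possible. Each producer anticipates this decision, so the market is a multi-leader-follower game. The effect of thermal losses on such games was studied by Escobar-Jofré [4]. Aussel-Correa-Marechal [1] combined losses with quadratic bids. Their main result [1, Corollary 1] is the existence of an equilibrium in pure strategies for a network of two islands, modelled on New Zealand.

Among later works, Aussel-Červinka-Marechal [2] add production bounds and derive stationarity conditions, while Brotcorne-Guillot-Jofré-Vera [3] study uniqueness of the ISO's response under pollution constraints. Closer to our subject, Heymann-Jofré [5, Section 3] apply Tarski's theorem to a Bayesian market with two nodes, one producer per node, and bids within a factor two of each other. For the statement of [1], which allows any number of producers, we know of no proof other than the original one.

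That proof has five stages.

* Flows are rerouted along paths to show that the balance constraints are active.
* Uniqueness of the dispatch is deduced.
* The Karush-Kuhn-Tucker system is solved case by case.
* Each profit is shown to be quasiconcave, piece by piece.
* A general equilibrium theorem, resting on a multidimensional fixed point theorem, is invoked.

The purpose of this note is to replace these stages by two observations. First, once the two linear productions are eliminated, the ISO's cost is a sum of quadratics in one variable. This settles the first three stages at once. Second, every other producer faces a price that he cannot influence, and has an explicit best response to it. Each island therefore reacts to the price of the other with a single price of its own, and the intermediate value theorem concludes.

The dispatch formulae and the second derivative (8) below are not new. They appear in [1, Propositions 6 and 7] and, for two producers, in [5]; see also [4]. Truthful bidding by a price taker and the intersection of two reaction curves are classical ideas, the latter going back to Cournot. Our contribution is the shorter route, which uses no result from the works cited.

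Section 2 recalls the model, Section 3 solves the ISO's problem, and Section 4 proves the existence theorem.

## 2. Two islands market: The mathematical model.

We follow [1, Section 4] and write $s^+=\max\{s,0\}$.

* Producers $1,\dots,p-1$ are on the north island and producers $p,\dots,N$ on the south island.
* $I_1=\{2,\dots,p-1\}$ and $I_p=\{p+1,\dots,N\}$ are the sets of *fringe producers*. They may be empty.
* $D_N\ge0$ and $D_S\ge0$ are the total demands of the two islands.
* $A_iq_i+B_iq_i^2$ is the true cost to producer $i$ of the production $q_i$.
* $a_i\in\mathcal A_i=[\underline A_i,\bar A_i]\subset\mathbb R_+$ is his bid, and $\mathcal A=\prod_i\mathcal A_i$. The coefficients $B_i$ are public.
* $t_1$ is the flow from north to south, $t_2$ is the reverse flow, and $L>0$ is their loss coefficient. There are no losses inside an island.

The bids of producers $1$ and $p$ will be written $x=a_1$ and $y=a_p$.

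**A - The ISO's problem**

Given $a\in\mathcal A$, the operator solves the convex problem $ISO(a)$:

$$
\begin{aligned}
\min_{q\ge0,\ t\ge0}\quad&\sum_{i=1}^N\left(a_iq_i+B_iq_i^2\right)\\
\text{s.t.}\quad&q_1+\sum_{i\in I_1}q_i\ \ge\ D_N+t_1-t_2+\frac L2(t_1^2+t_2^2),\\
&q_p+\sum_{i\in I_p}q_i\ \ge\ D_S+t_2-t_1+\frac L2(t_1^2+t_2^2).
\end{aligned}
$$

**B - The producer's problem**

Given the other bids $a_{-i}$, producer $i$ maximizes

$$
\pi_i=(a_i-A_i)q_i+\theta B_iq_i^2 \tag{1}
$$

over $a_i\in\mathcal A_i$ and over the solutions $(q,t)$ of $ISO(a_i,a_{-i})$. Here $\theta\in[0,1]$ is fixed.

We include $\theta$ because two profit functions occur in [1]. The model of [1, Section 2] pays the price $a_i+2B_iq_i$, which gives $\theta=1$, whereas [1, Proposition 7] works with $\theta=0$. Our proof covers both.

An *equilibrium* is a vector $a^*\in\mathcal A$ for which $ISO(a^*)$ has a solution $(q^*,t^*)$ such that $(a_i^*,q^*,t^*)$ solves the problem of producer $i$, for every $i$.

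**Market assumptions:**

$(\mathcal C_1)$ $B_1=B_p=0$, and $B_i>0$ for every fringe producer $i$.

$(\mathcal C_2)$ $0<A_k\le\underline A_k\le\bar A_k\le3A_k$ for $k\in\{1,p\}$.

$(\mathcal C_3)$ For every $a\in\mathcal A$, the problem $ISO(a)$ has a solution with $q_1>0$ and $q_p>0$.

**Remark 1.** These are the hypotheses of [1, Corollary 1], slightly relaxed. We allow $A_k=\underline A_k$ and $\bar A_k=3A_k$, and we do not separately assume a nonzero demand.

## 3. Uniqueness and explicit solution in the ISO's problem.

**Proposition 1.** *Assume $(\mathcal C_{1-3})$ and let $a\in\mathcal A$. Then $ISO(a)$ has exactly one solution, namely*

$$
t_1=\frac{(y-x)^+}{L(x+y)},\qquad t_2=\frac{(x-y)^+}{L(x+y)},\qquad q_i=\frac{(a_k-a_i)^+}{2B_i}\quad(i\in I_k,\ k\in\{1,p\}), \tag{2}
$$

$$
q_1=D_N-\frac1{2L}+\frac{2y^2}{L(x+y)^2}-\sum_{i\in I_1}q_i,\qquad
q_p=D_S-\frac1{2L}+\frac{2x^2}{L(x+y)^2}-\sum_{i\in I_p}q_i. \tag{3}
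$$

*Proof.* Take any solution with $q_1,q_p>0$. Both balance constraints are equalities, since otherwise lowering $q_1$ or $q_p$ would lower the cost. Use these equalities to eliminate $q_1$ and $q_p$. The cost becomes $xD_N+yD_S$ plus

$$
\sum_{k\in\{1,p\}}\sum_{i\in I_k}\Big[B_iq_i^2-(a_k-a_i)q_i\Big]
+\Big[\tfrac{L(x+y)}2t_1^2-(y-x)t_1\Big]+\Big[\tfrac{L(x+y)}2t_2^2-(x-y)t_2\Big].
$$

A small change, within $\mathbb R_+$, of any remaining variable keeps $q_1$ and $q_p$ positive and is therefore feasible. So each of these variables is a local minimizer of its own bracket on $\mathbb R_+$. For $\alpha>0$, the only local minimizer of $\alpha s^2-\beta s$ on $\mathbb R_+$ is $\beta^+/(2\alpha)$. This gives (2).

Put $\tau=t_1-t_2$. By (2), $t_1^2+t_2^2=\tau^2$ and $1+L\tau=2y/(x+y)$. Hence

$$
\tau+\frac L2\tau^2=\frac{(1+L\tau)^2-1}{2L}=\frac{2y^2}{L(x+y)^2}-\frac1{2L},
$$

and the northern balance gives the formula for $q_1$. The formula for $q_p$ is symmetric.

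In view of $(\mathcal C_3)$, there is thus exactly one solution $u$ with $q_1,q_p>0$. If $v$ is any solution, then by convexity $(u+v)/2$ is a solution, and it also has $q_1,q_p>0$. So $(u+v)/2=u$, that is, $v=u$. ∎

The profits (1) are now functions $\pi_i(a)$ of the bids alone, and an equilibrium of the market is a Nash equilibrium for these functions.

## 4. Existence of an equilibrium.

Throughout this section $(\mathcal C_{1-3})$ hold. We use two elementary facts about a compact interval $J$.

(a) A map from a metric space into $J$ with closed graph is continuous. Indeed, along a convergent sequence its values can only cluster at the value at the limit.

(b) A continuous map $f:J\to J$ has a fixed point, by the intermediate value theorem applied to $f(s)-s$.

### 4.1. The fringe producers.

For a fringe producer $i$ and a price $\lambda$, set

$$
c_i(\lambda)=\frac{A_i+(1-\theta)\lambda}{2-\theta},
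$$

and let $r_i(\lambda)$ be the point of $\mathcal A_i$ nearest to $c_i(\lambda)$. The map $r_i$ is Lipschitz with constant $\frac12$, so

$$
m_i(\lambda)=\lambda-r_i(\lambda)\quad\text{is strictly increasing.} \tag{4}
$$

**Lemma 4.1.** *Let $k\in\{1,p\}$ and $i\in I_k$. Whatever the other bids are, $r_i(a_k)$ is a best response of producer $i$.*

*Proof.* Write $\lambda=a_k$ and $c=c_i(\lambda)$. Substituting (2) in (1) and completing the square gives

$$
\pi_i(a)=\frac{2-\theta}{4B_i}\Big[(\lambda-c)^2-\big(\min\{a_i,\lambda\}-c\big)^2\Big]. \tag{5}
$$

This is nondecreasing in $a_i$ for $a_i\le c$ and nonincreasing for $a_i\ge c$. Its maximum over $\mathcal A_i$ is therefore attained at the point nearest to $c$. ∎

For $\theta=1$ we have $c_i(\lambda)=A_i$, so the admissible bid nearest to the true cost is a dominant strategy.

### 4.2. Reduction to a scalar equation.

**Proposition 2.** *For each $y\in\mathcal A_p$ there is exactly one $x=X(y)\in\mathcal A_1$ which is a best response of producer $1$ to the bids $a_p=y$ and $a_i=r_i(x)$, $i\in I_1$. The map $X:\mathcal A_p\to\mathcal A_1$ is continuous.*

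*Proof.* Fix $(x,y)\in\mathcal A_1\times\mathcal A_p$. By Proposition 1, if producer $1$ bids $z\in\mathcal A_1$ against these bids, he earns

$$
G(z,y)-\sum_{i\in I_1}\frac{(z-A_1)\,(z-r_i(x))^+}{2B_i}, \tag{6}
$$

whatever the southern fringe bids, where

$$
G(z,y)=(z-A_1)\Big(D_N-\frac1{2L}+\frac{2y^2}{L(z+y)^2}\Big). \tag{7}
$$

Since $z\le3A_1$ and $y>0$,

$$
\partial_z^2G(z,y)=\frac{4y^2\,(z-3A_1-2y)}{L(z+y)^4}<0. \tag{8}
$$

Since $z\ge A_1$, each numerator in (6) equals $\max\{0,(z-A_1)(z-r_i(x))\}$, which is convex in $z$. So (6) is strictly concave in $z$ and has a unique maximizer $R(x,y)\in\mathcal A_1$. As (6) is continuous in $(z,x,y)$, the graph of $R$ is closed, and $R$ is continuous by (a). If $\theta=1$, then $R$ does not depend on $x$ and the proof is complete.

In general, $R(\cdot,y)$ has a fixed point by (b). Suppose it has two, $x<x'$. Producer $1$ gains nothing by raising his bid at $x$, nor by lowering it at $x'$. Taking the corresponding one-sided derivatives of (6) in $z$ gives the outer inequalities in

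$$
\partial_zG(x,y)\ \le\sum_{\substack{i\in I_1\\ m_i(x)\ge0}}\frac{x-A_1+m_i(x)}{2B_i}\ \le\sum_{\substack{i\in I_1\\ m_i(x')>0}}\frac{x'-A_1+m_i(x')}{2B_i}\ \le\ \partial_zG(x',y). \tag{9}
$$

The middle inequality follows from (4), all terms being nonnegative. But (9) contradicts (8), so the fixed point $X(y)$ is unique. Finally, the graph $\{(y,x):R(x,y)=x\}$ of $X$ is closed, and $X$ is continuous by (a). ∎

Exchanging the islands gives a continuous map $Y:\mathcal A_1\to\mathcal A_p$ with the same property for producer $p$. The existence theorem of [1] follows.

**Theorem 1.** *Under $(\mathcal C_{1-3})$, the two islands spot market has an equilibrium, for every $\theta\in[0,1]$.*

*Proof.* By (b), there is $x^*\in\mathcal A_1$ with $x^*=X(Y(x^*))$. Set

$$
a_1^*=x^*,\qquad a_p^*=Y(x^*),\qquad a_i^*=r_i(a_k^*)\quad(i\in I_k,\ k\in\{1,p\}).
$$

Since $a_1^*=X(a_p^*)$ and $a_p^*=Y(a_1^*)$, producers $1$ and $p$ play best responses. So do all the others, by Lemma 4.1. ∎

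**Remark 2.** In Theorem 1, the bound $\bar A_1\le3A_1$ may be replaced by $2LD_N\le1$. Independently, $\bar A_p\le3A_p$ may be replaced by $2LD_S\le1$. The strict form of this condition appears in [3] as a competitiveness assumption.

Indeed, the bound served only to prove that $R(x,y)$ and $X(y)$ are unique. If $2LD_N\le1$, then

$$
(z+y)^2\,\partial_zG(z,y)=\Big(D_N-\frac1{2L}\Big)(z+y)^2+\frac{2y^2}{L}\Big(\frac{2(y+A_1)}{z+y}-1\Big)
$$

is strictly decreasing in $z>0$. The sums in (9) are nonnegative, so (9) implies

$$
(x+y)^2\,\partial_zG(x,y)\le(x'+y)^2\,\partial_zG(x',y),
$$

which is impossible for $x<x'$. Now two best responses $x<x'$ to the same bids would satisfy (9) with $m_i(z)$ replaced by $z-a_i$. Hence $R$ is still single-valued, and the rest of the proof applies with this contradiction in place of (8).
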